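# A converse of the Fan–Hoffman inequality for quaternion and dual quaternion matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fan–Hoffman inequality bounds the eigenvalues of the Hermitian part $H$ of a square matrix $A$ by the singular values of $A$. It was recently extended to dual quaternion matrices. In this paper, we determine all pairs of lists that occur as the singular values of $A$ and the eigenvalues of $H$. For complex and quaternion matrices, the answer is an explicit system of Littlewood–Richardson inequalities. This system is equivalent to the single matrix inequality $UH_+U^*+VH_-V^*\le |A|$ for some unitary $U$ and $V$. For dual quaternion matrices, the same inequalities are necessary but not sufficient. We construct from the standard parts a second finite system of linear inequalities on the infinitesimal parts, and prove that the two systems together are necessary and sufficient. Repeated, zero and infinitesimal values are all allowed. Every pair that occurs for a dual quaternion matrix also occurs for a dual complex matrix.

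## 1 Introduction

Unit dual quaternions encode rigid motions, and matrices over the dual quaternions arise in multi-agent formation control [21]. Their spectral theory rests on the unitary diagonalization and the singular value decomposition of Qi and Luo [20]. Ling, Qi and Yan [14] established a minimax principle for this theory. They used it to extend the inequality
$$\lambda_k\big((A+A^*)/2\big)\le\sigma_k(A),\qquad k=1,\dots,n,$$
of Fan and Hoffman [5] to dual quaternion matrices. It is natural to ask what else the singular values impose on the Hermitian part.

This question is already classical for complex matrices. A square matrix has three basic lists: its eigenvalues, its singular values, and the eigenvalues of its Hermitian part. The relation between the first and the second was settled by Weyl and Horn [10]. The relation between the first and the third was settled by Fan, Amir-Moéz and Horn [1], and Mirsky [15]. For the second and the third, necessary inequalities were given in [5, 22].

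For matrices without infinitesimal part, the convexity theorem of O'Shea and Sjamaar [16] implies that the answer is a polyhedral cone. Paradan [17] gave a general cohomological description of such cones. Explicit answers for the related problem of off-diagonal blocks are in [6, 18]. These results do not cover dual matrices, for which the set of possible pairs is not even convex (Example 5.6).

This paper solves the problem for complex, quaternion, dual complex and dual quaternion matrices. Theorem 3.4 treats the first two cases by an explicit list of inequalities and by one matrix inequality. We have not found either description in the literature. The main result is Theorem 5.4, which treats the dual cases with no restriction on the two lists.

Several of our tools come from the work on sums of Hermitian matrices. Lemma 3.2 is a form of the stability criterion of Klyachko [13] and Totaro [23]. The scaling argument in Lemma 3.3 follows an idea of Li and Poon, in the form given in [6, Proposition 3.1]; see also [8]. The decomposition in Section 5 is modelled on the stable decomposition of Derksen and Weyman [4], and its rigidity count on that of Katz [11].

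In the next section, we collect facts on dual quaternion matrices, flags and Schubert calculus. Section 3 treats complex and quaternion matrices. In Section 4, we extend that result to equations between partial traces. In Section 5, we show that the infinitesimal parts are governed by exactly such equations, and prove the main theorem. Section 6 contains some final remarks.

## 2 Preliminaries

### 2.1 Quaternion and dual quaternion matrices

Denote by $\mathbb Q$ the quaternions and by $\mathbb{DQ}$ the dual quaternions. A dual matrix is written $A=A_{\rm st}+A_{\rm I}\epsilon$, where $\epsilon^2=0$. Dual numbers are ordered by their standard parts first and their infinitesimal parts second. We put
$$H(A)=(A+A^*)/2,\qquad S(A)=(A-A^*)/2 .$$
For quaternion matrices, $\langle X,Y\rangle={\rm Re\,tr}(X^*Y)$ and $|A|=(A^*A)^{1/2}$. The positive and negative parts of a Hermitian matrix $H$ are $H_\pm=(|H|\pm H)/2$. The orthogonal projection onto a subspace $W$ is $P_W$.

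By [20], every $A\in\mathbb{DQ}^{n\times n}$ has decompositions
$$A=U\,{\rm diag}(\sigma)V^*,\qquad H(A)=W\,{\rm diag}(\lambda)W^*, \tag{2.1}$$
with $U,V,W$ unitary. The dual numbers $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $\lambda_1\ge\dots\ge\lambda_n$ are unique. We call any two such lists a *pair* of order $n$, and say that $A$ *realizes* $(\sigma,\lambda)$ when (2.1) holds. Pairs of real lists are denoted by $(\alpha,\beta)$. Lists of singular values are extended by zeros when necessary.

Let $[n]=\{1,\dots,n\}$. For a list $w_1\ge\dots\ge w_d$, put $\check w=(-w_d,\dots,-w_1)$ and $w(I)=\sum_{i\in I}w_i$.

### 2.2 Weighted flags

A *weighted flag* on a $d$-dimensional space $N$ is a complete flag $N=N^1\supset\dots\supset N^{d+1}=0$ with real weights $w_1\ge\dots\ge w_d$. The *type* and the *degree* of a subspace $W$ are
$$I=\{i: W\cap N^i\ne W\cap N^{i+1}\},\qquad \deg W=w(I).$$
The spaces $W$ and $N/W$ inherit weighted flags, with weights indexed by $I$ and its complement. We give $N^*$ the dual flag, with weights $\check w$. The weights of the annihilator $W^\perp$ are then the negatives of those of $N/W$. For index sets of equal size, $I\le I'$ means elementwise comparison in increasing order.

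A Hermitian operator $X$ *belongs* to the weighted flag if it has orthonormal eigenvectors $u_i$, with eigenvalues $w_i$, such that $N^i={\rm span}(u_i,\dots,u_d)$. Take an orthonormal basis of $W$ with one vector in $N^i$ for each $i\in I$. This gives the Hersch–Zwahlen inequality
$$\langle P_W,X\rangle\le\deg W,\quad\text{with equality if and only if } XW\subseteq W. \tag{2.2}$$
In the case of equality, the eigenvalues of $X|_W$ are the weights of $W$.

### 2.3 Schubert calculus

For $I=\{i_1<\dots<i_r\}$, let $\pi(I)=(i_r-r,\dots,i_1-1)$. Let $s_I$ be the Schur polynomial of $\pi(I)$ in $r$ variables. We call $(I,J,K)$ an *LR triple* if $|K|=|I|+|J|$ and the Littlewood–Richardson coefficient $c^{\pi(K)}_{\pi(I)\pi(J)}$ is positive. Equivalently, $s_I(x)s_J(y)$ occurs in $s_K(x,y)$. Empty sets are allowed, and always $\max K\le\max I+\max J$, where $\max\emptyset=0$. These triples also appear in [18, Theorem 2.8].

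A *pattern* consists of finitely many *indices* $a$ and *clusters* $c$, and nonnegative integers $m_a,n_c,d_{ca}$ with $\sum_a d_{ca}m_a\le n_c$. Over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb Q$, write
$$\mathbb F^{n_c}=\bigoplus_a(\mathbb F^{m_a})^{d_{ca}}\oplus O_c .$$
For a family $W=(W_a)$ of subspaces $W_a\subseteq\mathbb F^{m_a}$, put $N_c(W)=\bigoplus_aW_a^{d_{ca}}$. For a matrix $X$ of order $n_c$, the *partial trace* ${\rm tr}_aX$ is the sum of its $d_{ca}$ diagonal blocks belonging to $a$. Thus
$$\langle P_{N_c(W)},X\rangle=\sum_a\langle P_{W_a},{\rm tr}_aX\rangle. \tag{2.3}$$

**Definition 2.1.** Let $0\le r_a\le m_a$, and let $x_a$ be a list of $r_a$ variables. Let $x^c$ be the list in which each $x_a$ is repeated $d_{ca}$ times. A family $(I_c)$ with $|I_c|=\sum_ad_{ca}r_a$ is *admissible* if the Schur expansion of $\prod_cs_{I_c}(x^c)$ contains a term $\prod_as_{L_a}(x_a)$ with $L_a\subseteq[m_a]$ for every $a$.

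An admissible family has $I_c\subseteq[n_c]$, so there are only finitely many. They can be listed by the Littlewood–Richardson rule.

Given flags in the spaces $\mathbb F^{n_c}$, let $\Omega(I)$ be the set of families $W$ with $\dim W_a=r_a$ such that each $N_c(W)$ has type $\ge I_c$. We call complex flags *good* if every nonempty $\Omega(I)$ has pure codimension $\sum_c|\pi(I_c)|$ in $\prod_a{\rm Gr}(r_a,m_a)$. Real flags are good if their complexifications are.

**Proposition 2.2.**

(a) If $(I_c)$ is admissible, then $\Omega(I)\ne\emptyset$ for arbitrary quaternion flags.

(b) For good flags, the types of the spaces $N_c(W)$ form an admissible family, for every $W$.

(c) Generic flags are good. Good flags remain good when a new cluster with a generic flag is added. Generic flags can be chosen real.

*Proof.* The subspaces of type $\ge I$ form a Schubert variety, whose class is $s_I$ in the Chern roots of the dual tautological bundle [7]. Up to sign, the same holds in quaternion Grassmannians with symplectic Pontryagin roots. Their cohomology rings are the complex ones with degrees doubled [19, Appendix A].

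By the Whitney formula, in both cases admissibility says that the product of the pulled-back Schubert classes is nonzero on $\prod_a{\rm Gr}(r_a,m_a)$. This product vanishes if $\Omega(I)$ is empty, which proves (a). A nonempty proper intersection represents the product by a nonzero effective cycle on a projective variety [9, Chapters 7 and 8], which proves (b). Part (c) is Kleiman's theorem [12], together with the Zariski density of real flags. ∎

The *two-block pattern* has two indices, of sizes $p$ and $q$, and three clusters: $\mathbb F^p$, $\mathbb F^q$ and $\mathbb F^n\supseteq\mathbb F^p\oplus\mathbb F^q$. For $I\subseteq[p]$ and $J\subseteq[q]$, put $I^\vee=\{p+1-i:i\in I\}$ and $J^\vee=\{q+1-j:j\in J\}$. The product $s_{I'}s_{I^\vee}$ is nonzero on the Grassmannian exactly when $I'\le I$. Hence
$$(I^\vee,J^\vee,K)\text{ is admissible}\iff (I',J',K)\text{ is an LR triple for some }I'\le I,\ J'\le J. \tag{2.4}$$

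## 3 Singular values and Hermitian parts of quaternion matrices

We begin with the necessary inequalities and their case of equality. The letter $\Gamma$ denotes a block matrix ${\rm Id}\oplus(-{\rm Id})$, and $G_{11},G_{12},G_{21},G_{22}$ are the corresponding blocks of a matrix $G$.

**Lemma 3.1.** Let $A\in\mathbb Q^{n\times n}$ realize $(\alpha,\beta)$, and let $(I,J,K)$ be an LR triple with $I,J\subseteq[n]$. Then
$$\sum_{i\in I}\beta_i-\sum_{j\in J}\beta_{n+1-j}\le\sum_{k\in K}\alpha_k. \tag{3.1}$$
Suppose that equality holds, that $\beta_i>0$ for $i\in I$, and that $\check\beta_j>0$ for $j\in J$. Then $A$ is unitarily similar to $\Gamma G\oplus A'$ with $G$ positive semidefinite, where $G$, $G_{11}$ and $G_{22}$ have eigenvalues $(\alpha_k)_{k\in K}$, $(\beta_i)_{i\in I}$ and $(\check\beta_j)_{j\in J}$.

*Proof.* Let $p=\max I$ and $q=\max J$. If $p+q>n$, replace $A$ by $A\oplus0_n$. This does not decrease the left side of (3.1) and does not change the right side. Under the hypotheses of the second assertion, no replacement is needed.

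Let $E$ and $F$ be spanned by the first $p$ and the last $q$ eigenvectors of $H=H(A)$. Take flags to which $-H|_E$, $H|_F$ and $|A|$ belong. By (2.4) and Proposition 2.2(a), there are $X\subseteq E$ and $Y\subseteq F$ such that $X$, $Y$ and $W=X\oplus Y$ have types $\ge I^\vee$, $\ge J^\vee$ and $\ge K$.

Put $B=({\rm Id}-2P_F)AP_W$. By the minimax principle, the $j$th singular value of $B$ is at most $\alpha_{k_j}$, where $k_j$ is the $j$th element of $K$. Together with (2.2), this gives
$$\beta(I)+\check\beta(J)\le\langle P_X-P_Y,H\rangle={\rm Re\,tr}\,B\le{\rm tr}\,|B|\le\alpha(K).$$

Suppose that equality holds. Then $X$ and $Y$ are invariant under $H$, with eigenvalues $\beta_i$ and $-\check\beta_j$. The equality ${\rm Re\,tr}\,B={\rm tr}\,|B|$ makes $B$ positive semidefinite. Hence $B=P_WBP_W$, and so $AW\subseteq W$. Since $W$ is also invariant under $H$, it reduces $A$. Take $G=B|_W$. ∎

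For the converse, we work with *systems*. A system $M$ consists of a pattern with all $O_c=0$, real spaces $M_a$ of dimension $m_a$, and a weighted flag on each $N_c(M)$. A subsystem $W=(W_a)$ has degree $\deg W=\sum_c\deg N_c(W)$. Subsystems and quotients are again systems, and the degree is additive.

We call $M$ *semistable* if $\deg M=0$ and $\deg W\ge0$ for all $W$. We call it *stable* if, in addition, $\deg W>0$ for $W\ne0,M$.

**Lemma 3.2.** If $M$ is semistable, there are real symmetric matrices $X_c$, with the given weights as eigenvalues, such that $\sum_c{\rm tr}_aX_c=0$ for every $a$. If $M$ is stable, the $X_c$ can be taken to belong to the given flags, for suitable inner products on the spaces $M_a$.

*Proof.* A minimal nonzero subsystem of degree zero is stable, and the quotient by it is semistable. By taking direct sums, we may therefore assume that $M$ is stable.

Let $h=(h_a)$ be a family of inner products. For $T\subseteq N_c(M)$, let $g_h(T)$ be the logarithm of the Gram determinant of a fixed basis of $T$. Put
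$$\Psi(h)=\sum_c\sum_iw^c_i\big(g_h(N_c^i)-g_h(N_c^{i+1})\big),$$
where $N_c^i$ and $w_i^c$ are the flag and the weights of $c$. Let $X_c$ belong to this flag with respect to $h$. The derivative of $\Psi$ along $h_a(e^{tY_a}\cdot,\cdot)$ is $\sum_a\langle Y_a,\sum_c{\rm tr}_aX_c\rangle$. So it suffices to show that $\Psi$ attains its supremum.

Take a maximizing sequence, and diagonalize each $h$ with respect to fixed inner products. Since $\deg M=0$, we may scale $h$ so that its eigenvalues are $e^{t_1}\le\dots\le e^{t_m}=1$. After passing to a subsequence, each unit eigenvector $u_k$ stays in one $M_a$ and converges. Let $W_k$ be the subsystem spanned by the first $k$ limits.

Expand the Gram determinant of $T$ in these eigenvectors by the Cauchy–Binet formula. By the echelon form of $T$ in the limit basis, some minor with nonzero limit uses exactly $\dim(T\cap N_c(W_k))$ copies of $u_1,\dots,u_k$, for every $k$. Hence
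$$g_h(T)\ge-\sum_{k<m}(t_{k+1}-t_k)\dim\big(T\cap N_c(W_k)\big)-O(1).$$
For $T=N_c(M)$, the two sides differ by $O(1)$. For $i\ge2$, the coefficient of $g_h(N_c^i)$ in $\Psi$ is $w_i^c-w_{i-1}^c\le0$. Therefore
$$\Psi(h)\le-\sum_{k<m}(t_{k+1}-t_k)\deg W_k+O(1).$$
All these degrees are positive. Thus $t_1$ stays bounded, and the supremum is attained. ∎

The next construction shrinks a Hermitian part without changing the singular values. For a real positive semidefinite block matrix $G$ and $t=\cos\theta$ with $0\le\theta<\pi/2$, put
$$G[t]=\begin{pmatrix}e^{i\theta}G_{11}&G_{12}\\-G_{21}&-e^{-i\theta}G_{22}\end{pmatrix}.$$
Then $G[t]=\Gamma UGU$ with $U=e^{i\theta/2}{\rm Id}\oplus e^{-i\theta/2}{\rm Id}$. So the singular values of $G[t]$ are the eigenvalues of $G$, while
$$H(G[t])=tG_{11}\oplus(-tG_{22}). \tag{3.2}$$

**Lemma 3.3.** Let the indices of a system $M$ be divided into two groups, $+$ and $-$. Let a distinguished cluster $0$ have nonnegative weights, and let $\delta$ be the contribution of the other clusters to the degree. Suppose that $\deg W\ge0$ for all $W$, and that $\delta(W)>\delta(M)$ for all $W\ne M$.

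Then there are real symmetric $X_c$ $(c\ne0)$, with the given weights as eigenvalues, and a matrix $D=\bigoplus_jG_j[t_j]$, with the weights of cluster $0$ as singular values, such that $H(D)=Y^+\oplus(-Y^-)$ according to the two groups and
$${\rm tr}_aY^\pm+\sum_{c\ne0}{\rm tr}_aX_c=0\quad\text{for }a\text{ in the group }\pm .$$
If $\deg W>0$ for all $W\ne0$, then all $t_j<1$.

*Proof.* Let $M\ne0$ and write $\deg=\delta+\omega$. Since $\delta(M)<0$ and the degrees take finitely many values, the number
$$t_1=\max\{-\delta(W)/\omega(W):\delta(W)<0\}$$
is defined and lies in $(0,1]$. It is less than $1$ under the additional hypothesis.

Let $W_1$ attain the maximum. The function $\delta+t_1\omega$ is nonnegative on all subsystems and vanishes on $W_1$. Thus $W_1$ becomes semistable when the weights of cluster $0$ are multiplied by $t_1$. Apply Lemma 3.2 to it, and call the matrix of cluster $0$ thus obtained $t_1G_1$.

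The quotient $M/W_1$ satisfies the two main hypotheses, with a maximum $t_2\le t_1$ if it is nonzero. Continue in this way, take direct sums, and use (3.2). ∎

We now present the converse of the Fan–Hoffman inequality for matrices without infinitesimal part.

**Theorem 3.4.** Let $(\alpha,\beta)$ be a real pair of order $n$, in which $\beta$ has $p$ positive and $q$ negative entries. The following statements are equivalent:

(a) the pair is realized by a quaternion matrix;

(b) the pair is realized by a complex matrix;

(c) (3.1) holds for all LR triples with $I,J\subseteq[n]$;

(d) (3.1) holds for all LR triples with $I\subseteq[p]$ and $J\subseteq[q]$;

(e) there are unitary quaternion matrices $U$ and $V$ such that
$$U\,{\rm diag}(\beta)_+U^*+V\,{\rm diag}(\beta)_-V^*\le{\rm diag}(\alpha).$$

*Proof.* The implications (b) ⇒ (a) and (c) ⇒ (d) are trivial, and (a) ⇒ (c) is Lemma 3.1.

(d) ⇒ (b): Put $\mu=(\beta_1,\dots,\beta_p)$ and $\nu=(\check\beta_1,\dots,\check\beta_q)$. Take good real flags on $\mathbb R^p$, $\mathbb R^q$ and $\mathbb R^{p+q}$, with weights $\check\mu$, $\check\nu$ and $(\alpha_1,\dots,\alpha_{p+q})$. The last of these is cluster $0$.

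Let a real or complex subsystem $W$ have types $(I^\vee,J^\vee,K)$. By Proposition 2.2(b) and (2.4), there is an LR triple $(I',J',K)$ with
$$\deg W=\alpha(K)-\mu(I)-\nu(J)\ge\alpha(K)-\mu(I')-\nu(J')\ge0. \tag{3.3}$$
All weights of the first two clusters are negative, so Lemma 3.3 applies. It shows that
$$A=\bigoplus_jG_j[t_j]\ \oplus\ i\,{\rm diag}(\alpha_{p+q+1},\dots,\alpha_n) \tag{3.4}$$
realizes $(\alpha,\beta)$.

(d) ⇒ (e): We use the decomposition of positive block matrices from [3]. With $P_1,P_2$ the two block projections,
$$G_j\ge t_jG_j^{1/2}P_1G_j^{1/2}+t_jG_j^{1/2}P_2G_j^{1/2}.$$
The two summands have the same nonzero eigenvalues as $t_j(G_j)_{11}$ and $t_j(G_j)_{22}$. Taking direct sums and adding zeros gives (e).

(e) ⇒ (c): Write the two summands in (e) as $C_1C_1^*$ and $C_2C_2^*$, where $C_1^*C_1={\rm diag}(\mu)$ and $C_2^*C_2={\rm diag}(\nu)$. Put $G=[C_1,C_2]^*[C_1,C_2]$. Then $\Gamma G\oplus0_{n-p-q}$ realizes a pair $(\alpha',\beta)$ with $\alpha'_k\le\alpha_k$ for all $k$. Apply Lemma 3.1. ∎

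Thus every square quaternion matrix satisfies
$$UH(A)_+U^*+VH(A)_-V^*\le|A|$$
for some unitary $U$ and $V$, and no further relation holds between the two lists. The Fan–Hoffman inequality is what remains when the second summand is dropped.

**Example 3.5.** The triples with $|I|=|J|=1$ give
$$\beta_i-\beta_{n+1-j}\le\alpha_k+\alpha_{i+j+1-k},\qquad k\le\min(i,j).$$
The pair $\alpha=(3,3,0)$, $\beta=(2,2,-2)$ satisfies the Fan–Hoffman inequalities for $A$ and for $-A$, and $|\beta|$ is weakly majorized by $\alpha$. It is not realizable, because $\beta_2-\beta_3>\alpha_1+\alpha_3$.

**Corollary 3.6.** If $A\in\mathbb{DQ}^{n\times n}$ realizes $(\sigma,\lambda)$, then $\lambda(I)+\check\lambda(J)\le\sigma(K)$ for every LR triple with $I,J\subseteq[n]$.

*Proof.* A dual unitary matrix has the form $({\rm Id}+X\epsilon)U_{\rm st}$ with $X$ skew-Hermitian. Replace it by $e^{tX}U_{\rm st}$ in (2.1). This shows that, for small $t>0$, the matrix $A_{\rm st}+tA_{\rm I}$ realizes a pair within $O(t^2)$ of $(\sigma_{\rm st}+t\sigma_{\rm I},\lambda_{\rm st}+t\lambda_{\rm I})$. Apply Lemma 3.1 and let $t\to0^+$. ∎

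The case $I=K=\{k\}$, $J=\emptyset$ is the inequality of [14]. The converse of the corollary already fails for $n=1$. Indeed, a dual quaternion with real part $1$ and magnitude $1+\epsilon$ does not exist.

## 4 Partial traces of Hermitian parts

In this section, we fix a pattern with a distinguished cluster $0$. For each $c\ne0$, let $w^c$ be a decreasing real list of length $n_c$. Let $\tau_1\ge\dots\ge\tau_{n_0}\ge0$. Equations involving only Hermitian matrices fall under the theory of quiver moment maps [2]. Here one of the matrices has prescribed singular values instead.

**Theorem 4.1.** The following statements are equivalent.

(a) There are Hermitian quaternion matrices $X_c$ $(c\neq0)$ with eigenvalues $w^c$, and a quaternion matrix $D$ of order $n_0$ with singular values $\tau$, such that
$${\rm tr}_aH(D)+\sum_{c\ne0}{\rm tr}_aX_c=0\quad\text{for every }a. \tag{4.1}$$

(b) There are such matrices with complex entries.

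(c) For any two admissible families $(I_c)$ and $(J_c)$, and any $K$ such that $(I_0,J_0,K)$ is an LR triple,
$$\tau(K)+\sum_{c\ne0}\big(w^c(I_c)+\check w^c(J_c)\big)\ge0. \tag{4.2}$$

*Proof.* The implication (b) ⇒ (a) is trivial.

(a) ⇒ (c): Let $\eta$ be the list of eigenvalues of $X_0=H(D)$. Apply Proposition 2.2(a) to flags to which the $X_c$ belong. By (2.2), (2.3) and (4.1),
$$0\le\eta(I_0)+\sum_{c\ne0}w^c(I_c).$$
The same argument for the matrices $-X_c$ gives $0\le\check\eta(J_0)+\sum_{c\ne0}\check w^c(J_c)$. Add these inequalities, and use $\eta(I_0)+\check\eta(J_0)\le\tau(K)$ from Lemma 3.1.

(c) ⇒ (b): Let $M_a=\mathbb R^{m_a}$. For $c\ne0$, choose real flags on $\mathbb R^{n_c}$, with weights $w^c$, such that both these flags and their duals are good. For families of subspaces $W\subseteq M$ and $Y\subseteq M^*$, put
$$\delta(W)=\sum_{c\ne0}\deg N_c(W),\qquad\check\delta(Y)=\sum_{c\ne0}\deg N_c(Y).$$
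Let $W^+$ have the least dimension among the minimizers of $\delta$. Let $W^-$ have the least dimension among the minimizers of $\check\delta$ on the subfamilies of $(W^+)^\perp$. Put
$$M'=(W^-)^\perp/W^+,\qquad N'_c=\big(N_c((W^-)^\perp)\oplus O_c\big)/N_c(W^+)\cong N_c(M')\oplus O_c .$$
The list $w^c$ is the union of the weights of $N_c(W^+)$, the weights of $N_c'$, and the negatives of the weights of $N_c(W^-)$. We treat the middle part and the two outer parts separately.

*The middle part.* Add an index $*$ with $m_*=1$ and $d_{c*}=\dim O_c$. Add also a one-dimensional cluster that involves only $*$, with its weight chosen to make the total degree zero. Together with the spaces $N_c'$, this forms a system.

A subsystem that omits $*$ comes from a family $W\supseteq W^+$, and has degree $\delta(W)-\delta(W^+)\ge0$. A subsystem that contains $*$ comes from a family $Y^\perp$ with $W^-\subseteq Y\subseteq(W^+)^\perp$. Its degree is minus that of the quotient, namely $\check\delta(Y)-\check\delta(W^-)\ge0$.

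So the system is semistable. Lemma 3.2 gives symmetric matrices $X'_c$, with the weights of $N'_c$ as eigenvalues, such that $\sum_{c\ne0}{\rm tr}_aX_c'=0$ for every $a\ne*$.

*The outer parts.* Regard $M\oplus M^*$ as a system with two copies, $+$ and $-$, of each index and of each cluster $c\ne0$. Its flags are good, since its loci $\Omega$ are products. Add one cluster $N_0(M)\oplus N_0(M^*)$, with a generic real flag and weights $\tau_1,\tau_2,\dots$. The flags remain good, and $N_0(W^+)\oplus N_0(W^-)$ has weights $\tau_1,\dots,\tau_e$, where $e\le n_0$ is its dimension.

The types $(I_c)_{c\ne0}$, $(J_c)_{c\ne0}$, $K$ of any subsystem form an admissible family for this doubled pattern. Expand $s_K$ by the Littlewood–Richardson rule. We obtain an LR triple $(I_0,J_0,K)$ such that $(I_c)$ and $(J_c)$ are admissible for the original pattern. By (4.2), every subsystem therefore has nonnegative degree.

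By the choice of $W^\pm$, the value of $\delta+\check\delta$ on each proper subsystem of $W^+\oplus W^-$ exceeds its value on $W^+\oplus W^-$. So Lemma 3.3 applies to $W^+\oplus W^-$. Call the resulting matrices $X_c^+$, $X_c^-$ and $D'$.

Finally, split each $\mathbb C^{m_a}$ into three parts, of the dimensions of $W_a^+$, $W_a^-$ and $M'_a$. Put
$$X_c=X_c^+\oplus(-X_c^-)\oplus X_c',\qquad D=D'\oplus i\,{\rm diag}(\tau_{e+1},\dots,\tau_{n_0}).$$
These matrices have the required eigenvalues and singular values. The left side of (4.1) is block diagonal, and each of its three blocks vanishes. ∎

## 5 Singular values and Hermitian parts of dual quaternion matrices

### 5.1 Decomposition of the standard part

Let $(\alpha,\beta)$ be a realizable real pair of order $n$, with $p$ and $q$ as in Theorem 3.4. We call an LR triple *active* if $I\subseteq[p]$, $J\subseteq[q]$, $K\ne\emptyset$, and equality holds in (3.1). We call the pair *balanced* if $p+q=n$ and $\sum\alpha_k=\sum|\beta_i|$. We call it *prime* if it is balanced and has no active triple with $|K|<n$.

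By Lemma 3.1, an active triple with $|K|<n$ splits the pair into two realizable pairs. One consists of the entries that occur in (3.1), and is balanced. The other consists of the remaining entries, and is balanced if $(\alpha,\beta)$ is.

Repeat this splitting, in any order, as long as possible. We arrive at a collection of prime pairs and one *remainder*, possibly empty, which has no active triple. By Lemma 3.1, every quaternion realization of $(\alpha,\beta)$ splits accordingly, and its prime summands have the form $\Gamma G$.

Let $\kappa(w)$ be the sum of the squares of the multiplicities in a list $w$. A prime pair is *rigid* if $\kappa(\alpha)+\kappa(\beta)>2pq$. A realization $\Gamma G$ is *irreducible* if $\Gamma$ and $G$ have no nontrivial common invariant complex subspace.

**Lemma 5.1.** Every prime pair has an irreducible realization $\Gamma G$ with $G$ real. If the pair is rigid, every quaternion realization is unitarily similar to this one. If it is not rigid, it has infinitely many such realizations, no two of which are unitarily similar over $\mathbb C$.

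*Proof.* Use the system in the proof of Theorem 3.4. It has degree zero, and (3.3) is strict for all nonzero proper complex subsystems. So Lemma 3.2 gives a real $G$ such that $-G_{11}$, $-G_{22}$ and $G$ belong to the three flags. By (2.2), a common invariant subspace of $\Gamma$ and $G$ has degree zero. Hence $\Gamma G$ is irreducible.

The sums of eigenspaces of these three matrices form three partial flags. Such triples of partial flags form a variety of dimension
$$f=\tfrac12\big(n^2-\kappa(\alpha)+p^2+q^2-\kappa(\beta)\big),$$
and the pair is rigid exactly when $f<p^2+q^2$.

Suppose that $f\ge p^2+q^2$. Since scalars act trivially, the orbits of $GL_p(\mathbb C)\times GL_q(\mathbb C)$ on this variety have dimension less than $f$. So good real flags can be chosen outside any finite number of orbits. Unitarily similar realizations give the same orbit, which proves the last assertion.

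Suppose that $f<p^2+q^2$, and let $\Gamma G'$ be a quaternion realization. For a quaternion matrix $T=T_1\oplus T_2$, consider the three triples
$$(T_\circ,X,X')=(T,G,G'),\quad(T_1,-G_{11},-G'_{11}),\quad(T_2,-G_{22},-G'_{22}).$$
Write $T_\circ$ in orthonormal eigenbases of $X$ and $X'$. Require each entry that leads from an eigenvalue $w$ of $X$ to a larger eigenvalue $w'$ of $X'$ to vanish. These are $4f$ real linear equations in $4(p^2+q^2)$ unknowns, so they have a solution $T\ne0$.

In each of the three cases, $\langle T_\circ,T_\circ X-X'T_\circ\rangle$ is a sum of terms $(w-w')|t|^2\ge0$, one for each entry $t$. The three quantities add up to zero, because $T^*T$ and $TT^*$ are block diagonal. Hence every term vanishes, and $TG=G'T$.

Now $T^*T$ commutes with the real matrices $\Gamma$ and $G$. By Schur's lemma, its four real components are scalar. Thus $T$ is a multiple of a unitary matrix, and it gives the required similarity. ∎

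For a square matrix $A$ over $\mathbb C$ or $\mathbb Q$, define, over the same scalars,
$$\mathcal Z(A)=\{Z=Z^*: ZH(A)=H(A)Z,\ ZS(A)=-S(A)Z\}.$$
The two conditions say that $AZ$ and $ZA$ are Hermitian. Consequently, inside the Hermitian matrices,
$$\mathcal Z(A)^\perp=\{H(XA-AY):X^*=-X,\ Y^*=-Y\}. \tag{5.1}$$
From now on, we put ${\rm sgn}\,0=1$.

**Lemma 5.2.** Let $B$ and $C$ be complex matrices with $\mathcal Z(B)=0$ and ${\rm sgn}\,H(C)\in\mathcal Z(C)$. Then $\mathcal Z(C\oplus B)=\mathcal Z(C)\oplus0$.

*Proof.* The diagonal blocks of an element of $\mathcal Z(C\oplus B)$ lie in $\mathcal Z(C)$ and $\mathcal Z(B)$. Its upper right block $Y$ satisfies $H(C)Y=YH(B)$ and $S(C)Y=-YS(B)$. Hence $Y^*({\rm sgn}\,H(C))Y$ lies in $\mathcal Z(B)$, and is zero. This matrix equals $Y^*Y\,{\rm sgn}\,H(B)$, so $Y=0$. ∎

Let the remainder have order $n'$, with $r'$ nonzero singular values, $p'$ positive eigenvalues and $q'$ negative eigenvalues. Put
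$$z=\max\{0,\ n'-r'-\min(p',q')\}.$$

**Lemma 5.3.** Every quaternion realization of the remainder is unitarily similar to a matrix $B\oplus0_z$. There is a complex realization $B\oplus0_z$ with $\mathcal Z(B)=0$.

*Proof.* For any realization $A$, the form $x^*H(A)y$ vanishes identically on $\ker A$. So the image of $\ker A$ modulo $\ker H(A)$ has dimension at most $\min(p',q')$. Hence $\ker A\cap\ker A^*=\ker A\cap\ker H(A)$ has dimension at least $z$. This proves the first assertion.

Since no triple is active, (3.3) is strict for $W\ne0$. Thus all $t_j<1$ in (3.4). Write that matrix as $B\oplus0_{z_0}$, by separating the zeros in its last summand.

The compressions of $-iS(B)$ to the positive, negative and null spectral subspaces of $H(B)$ are positive definite. An element of $\mathcal Z(B)$ preserves these subspaces and anticommutes with the compressions. So $\mathcal Z(B)=0$. In particular, $B$ has no zero summand, and $z_0\ge z$.

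Suppose that $z_0>z$. Then
$$\dim\ker B=n'-r'-z_0<\min(p',q'). \tag{5.2}$$
We shall replace $B_0=B\oplus0_1$ by a matrix $B'$ with the same singular values, the same Hermitian part, and $\mathcal Z(B')=0$. Repeating this step proves the lemma.

Let $e$ be the last unit vector, and let $\mathcal O$ be the manifold of complex matrices with the singular values of $B_0$. By Lemma 5.2, $\mathcal Z(B_0)=\mathbb Ree^*$. By (5.1), the differential of $H:\mathcal O\to\{\text{Hermitian matrices}\}$ at $B_0$ has image $(ee^*)^\perp$. Hence
$$\mathcal N=\{C\in\mathcal O:H(C)-H(B_0)\in\mathbb Ree^*\}$$
is a manifold near $B_0$, and $\varphi(C)={\rm Re}\,e^*Ce$ has a critical point at $B_0$ on $\mathcal O$.

For $x,y\perp e$, consider the curve
$$C(t)=\exp\big(t(xe^*-ex^*)\big)\,B_0\,\exp\big(-t(ye^*-ey^*)\big).$$
Its velocity at $t=0$ is $-ex^*B-Bye^*$, which is tangent to $\mathcal N$ if $B^*x=-By$. In that case,
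$$\varphi(C(t))=t^2\,{\rm Re}\,x^*By+O(t^3)=-t^2\,y^*H(B)y+O(t^3).$$
The vectors $y$ for which $B^*x=-By$ is solvable form a subspace of codimension at most $\dim\ker B$. By (5.2), $y^*H(B)y$ takes both signs on this subspace. So the Hessian of $\varphi|_{\mathcal N}$ at $B_0$ is indefinite.

Choose a surface in $\mathcal N$ through $B_0$ on which this Hessian is nondegenerate and indefinite. By the Morse lemma, it contains points $B'$ arbitrarily close to $B_0$ with $\varphi(B')=0$ and $d(\varphi|_{\mathcal N})\ne0$ at $B'$. At such a point, $H(B')=H(B_0)$ and $H|_{\mathcal O}$ is a submersion. By (5.1), $\mathcal Z(B')=0$. ∎

### 5.2 The main theorem

Let $(\sigma,\lambda)$ be a pair of dual lists whose standard part $(\alpha,\beta)$ satisfies (3.1). Fix a decomposition of $(\alpha,\beta)$ as above. It defines a pattern, whose indices $a$ are the following real pairs:

- each distinct rigid prime pair, with $m_a$ equal to its number of occurrences;
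- each occurrence of a nonrigid prime pair, with $m_a=1$;
- if $z>0$, the pair $((0),(0))$, with $m_a=z$.

The clusters $c$ are the distinct values in $\alpha$ and, separately, the distinct values in $\beta$. The number $n_c$ is the multiplicity of the value in its list. The number $d_{ca}$ is its multiplicity in the corresponding list of the pair $a$. The distinguished cluster $0$ is the value $0$ in $\alpha$, with $n_0=0$ if $\alpha_n>0$.

The infinitesimal parts supply the following lists, each arranged in decreasing order:

- $\tau$ consists of the numbers $(\sigma_k)_{\rm I}$ with $\alpha_k=0$;
- for a positive value $c$ in $\alpha$, the list $w^c$ consists of the $(\sigma_k)_{\rm I}$ with $\alpha_k=c$;
- for a value $c$ in $\beta$, the list $w^c$ consists of the $-{\rm sgn}(c)(\lambda_i)_{\rm I}$ with $\beta_i=c$.

The pattern is computed from $(\alpha,\beta)$ alone, and involves no unknown matrices. We can now state the main result of this paper.

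**Theorem 5.4.** Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $\lambda_1\ge\dots\ge\lambda_n$ be dual numbers. The following statements are equivalent:

(a) there is $A\in\mathbb{DQ}^{n\times n}$ with singular values $\sigma$ such that $(A+A^*)/2$ has eigenvalues $\lambda$;

(b) there is a dual complex matrix with these properties;

(c) the standard parts satisfy the inequalities (3.1), and the infinitesimal parts satisfy the inequalities (4.2) for the pattern and the lists just defined.

In particular, condition (c) does not depend on the chosen decomposition.

*Proof.* The implication (b) ⇒ (a) is trivial. Under either (a) or (c), the pair $(\alpha,\beta)$ is realizable. By Lemmas 3.1, 5.1 and 5.3, each of its quaternion realizations is unitarily similar to a matrix
$$A_0=\bigoplus_a\big(\Gamma_aG_a\otimes{\rm Id}_{m_a}\big)\oplus B. \tag{5.3}$$
Here $\Gamma_aG_a$ realizes the pair $a$, the matrix $G_a$ is real if $m_a>1$, and $\Gamma_a=1$, $G_a=0$ for the zero pair. For arbitrary Hermitian $Z_a$ of order $m_a$, the matrix
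$$Z=\bigoplus_a(\Gamma_a\otimes Z_a)\oplus0 \tag{5.4}$$
lies in $\mathcal Z(A_0)$.

Choose decompositions $A_0=P\,{\rm diag}(\alpha)Q^*$ and $H(A_0)=R\,{\rm diag}(\beta)R^*$ that respect (5.3). On the summand $a$, take the columns of $Q$, $P$ and $R$ from
$$Q_a\otimes{\rm Id},\qquad\Gamma_aQ_a\otimes{\rm Id},\qquad R_a\otimes{\rm Id}.$$
Here $Q_a$ diagonalizes $G_a$ and $R_a$ diagonalizes $H(\Gamma_aG_a)$, and both are real if $m_a>1$. Then $Q^*ZP$ is block diagonal, with $Z_a$ in every block belonging to $a$ and zero elsewhere. The same holds for $R^*ZR$, with ${\rm sgn}(c)Z_a$ in the cluster $c$.

Let $X_c$ be Hermitian with eigenvalues $w^c$, and let $D$ have singular values $\tau$. Put
$$\Delta=P\Big(\bigoplus_{c>0\text{ in }\alpha}X_c\oplus D\Big)Q^*,\qquad L=-R\Big(\bigoplus_{c\text{ in }\beta}{\rm sgn}(c)X_c\Big)R^*. \tag{5.5}$$
Then $A_0+\Delta\epsilon$ has singular values $\sigma$, and $H(A_0)+L\epsilon$ has eigenvalues $\lambda$. For $Z$ as in (5.4),
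$$\langle Z,H(\Delta)-L\rangle=\sum_a\Big\langle Z_a,\ {\rm tr}_aH(D)+\sum_{c\ne0}{\rm tr}_aX_c\Big\rangle. \tag{5.6}$$

(a) ⇒ (c): The inequalities (3.1) hold by Lemma 3.1. After a unitary similarity, $A_{\rm st}=A_0$ has the form (5.3). The infinitesimal parts of (2.1) read
$$A_{\rm I}=XA_0-A_0Y+\Delta,\qquad H(A_{\rm I})=H(TA_0-A_0T)+L,$$
where $X,Y,T$ are skew-Hermitian and
$$\Delta=U_{\rm st}\,{\rm diag}(\sigma_{\rm I})V_{\rm st}^*,\qquad L=W_{\rm st}\,{\rm diag}(\lambda_{\rm I})W_{\rm st}^* .$$

Two singular value decompositions of $A_0$ differ by block diagonal unitary factors, and the left and right factors agree for each positive singular value. Two diagonalizations of $H(A_0)$ also differ by a block diagonal unitary factor. So $\Delta$ and $L$ have the form (5.5).

By (5.1), $H(\Delta)-L$ is orthogonal to $\mathcal Z(A_0)$. Hence (5.6) gives (4.1), and Theorem 4.1 gives (4.2).

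(c) ⇒ (b): By Lemmas 5.1 and 5.3, we can choose a complex $A_0$ of the form (5.3) with $\mathcal Z(B)=0$, in which the $\Gamma_aG_a$ are real, irreducible and pairwise not unitarily similar.

We claim that $\mathcal Z(A_0)$ consists exactly of the matrices (5.4). Write $A_0=C\oplus B$ and $\Gamma={\rm sgn}\,H(C)=\bigoplus_a\Gamma_a\otimes{\rm Id}$. Then $\Gamma\in\mathcal Z(C)$, so Lemma 5.2 reduces the claim to $C$. If $Z\in\mathcal Z(C)$, the Hermitian matrix $\Gamma Z$ commutes with $H(C)$ and $S(C)$. It therefore commutes with $\Gamma$ and with $\bigoplus_aG_a\otimes{\rm Id}$. Schur's lemma gives $\Gamma Z=\bigoplus_a{\rm Id}\otimes Z_a$, as claimed.

By Theorem 4.1, there are complex $X_c$ and $D$ satisfying (4.1). Define $\Delta$ and $L$ by (5.5). By (5.6) and the claim, $L-H(\Delta)$ is orthogonal to $\mathcal Z(A_0)$. By (5.1), it equals $H(XA_0-A_0Y)$ for some complex skew-Hermitian $X$ and $Y$. Put
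$$A=({\rm Id}+X\epsilon)(A_0+\Delta\epsilon)({\rm Id}-Y\epsilon).$$
The outer factors are unitary, so $A$ has singular values $\sigma$. Moreover, $H(A)=H(A_0)+L\epsilon$ has eigenvalues $\lambda$. This completes the proof. ∎

The criterion takes a simple form when there are no multiplicities.

**Corollary 5.5.** Suppose that the standard parts satisfy (3.1), and that $\alpha_1>\dots>\alpha_n>0$ and $\beta_1>\dots>\beta_n$. Then $(\sigma,\lambda)$ is realizable if and only if, for each prime pair in the decomposition,
$$\sum\sigma_k=\sum|\lambda_i|$$
as dual numbers, where the sums run over the entries of that prime pair.

*Proof.* Here $z=n_0=0$, and all other $n_c$ and all $m_a$ equal $1$. So (4.1) is the infinitesimal part of the stated equations. Apply Theorems 4.1 and 5.4. ∎

**Example 5.6.** The pair $\alpha=(2,0)$, $\beta=(1,-1)$ is prime. By Theorem 5.4, a dual pair with this standard part is realizable exactly when
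$$\sigma_1-\sigma_2\le\lambda_1-\lambda_2\le\sigma_1+\sigma_2 .$$
The upper bound comes from Corollary 3.6. The lower bound is not valid for general matrices, and is forced here by the standard part.

For $n=1$, the pairs $(\sigma,\lambda)=(2,2)$ and $(2\epsilon,0)$ are realizable. Their midpoint $(1+\epsilon,1)$ is not. So the realizable dual pairs do not form a convex set, although those with a fixed standard part form a polyhedral cone by Theorem 5.4.

## 6 Conclusion

We determined the exact relation between the singular values of a square matrix and the eigenvalues of its Hermitian part, over the complex numbers, the quaternions and their dual extensions. Without infinitesimal parts, it is the matrix inequality of Theorem 3.4. With infinitesimal parts, the active inequalities split the standard part, and the infinitesimal parts must satisfy the further system (4.2).

We did not determine which of our inequalities are redundant. The results also do not extend as stated to real entries, since a real matrix of order one has $\alpha_1=|\beta_1|$. The corresponding problem for dual number matrices, and the problem in which the spectrum of the skew-Hermitian part is prescribed as well, deserve further study.

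## References

[1] A. R. Amir-Moéz and A. Horn, Singular values of a matrix, *Amer. Math. Monthly* 65 (1958).

[2] V. Baldoni, M. Vergne and M. Walter, Horn conditions for quiver subrepresentations and the moment map, arXiv:1901.07194.

[3] J.-C. Bourin and E.-Y. Lee, Unitary orbits of Hermitian operators with convex or concave functions, *Bull. London Math. Soc.* 44 (2012).

[4] H. Derksen and J. Weyman, The combinatorics of quiver representations, *Ann. Inst. Fourier* 61 (2011).

[5] K. Fan and A. J. Hoffman, Some metric inequalities in the space of matrices, *Proc. Amer. Math. Soc.* 6 (1955).

[6] S. Fomin, W. Fulton, C.-K. Li and Y.-T. Poon, Eigenvalues, singular values, and Littlewood–Richardson coefficients, *Amer. J. Math.* 127 (2005).

[7] W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, *Bull. Amer. Math. Soc.* 37 (2000).

[8] W. Fulton, Eigenvalues of majorized Hermitian matrices and Littlewood–Richardson coefficients, *Linear Algebra Appl.* 319 (2000).

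[9] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[10] A. Horn, On the eigenvalues of a matrix with prescribed singular values, *Proc. Amer. Math. Soc.* 5 (1954).

[11] N. M. Katz, *Rigid Local Systems*, Princeton University Press, 1996.

[12] S. L. Kleiman, The transversality of a general translate, *Compositio Math.* 28 (1974).

[13] A. A. Klyachko, Stable bundles, representation theory and Hermitian operators, *Selecta Math.* 4 (1998).

[14] C. Ling, L. Qi and H. Yan, Minimax principle for eigenvalues of dual quaternion Hermitian matrices and generalized inverses of dual quaternion matrices, arXiv:2203.03161.

[15] L. Mirsky, Matrices with prescribed characteristic roots and diagonal elements, *J. London Math. Soc.* 33 (1958).

[16] L. O'Shea and R. Sjamaar, Moment maps and Riemannian symmetric pairs, *Math. Ann.* 317 (2000).

[17] P.-E. Paradan, Moment polytopes in real symplectic geometry II: applications to singular value inequalities, arXiv:2111.13399.

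[18] P.-E. Paradan, Eigenvalues, singular values, and the O'Shea–Sjamaar theorem, arXiv:2303.11653.

[19] P. Pragacz and J. Ratajski, Formulas for Lagrangian and orthogonal degeneracy loci; $\widetilde Q$-polynomial approach, *Compositio Math.* 107 (1997).

[20] L. Qi and Z. Luo, Eigenvalues and singular values of dual quaternion matrices, arXiv:2111.12211.

[21] L. Qi, X. Wang and Z. Luo, Dual quaternion matrices in multi-agent formation control, *Commun. Math. Sci.* 21 (2023).

[22] R. C. Thompson, On the real and absolute singular values of a matrix, *Linear Algebra Appl.* 4 (1971).

[23] B. Totaro, Tensor products of semistables are semistable, in *Geometry and Analysis on Complex Manifolds*, World Scientific, 1994.
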